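# Near-Tight Probe Lower Bounds for Adversarial Attacks on Linear Threshold Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of a network must be read in order to attack a known seed set $S$ under the linear threshold model. The attacker deletes at most $q_N$ nodes and $q_E$ edges to maximize the reduction in influence. It is given the edges leaving $S$ and must probe adjacency lists for the rest of the $n$-node graph.

We prove that every constant-factor approximation needs $\Omega(n^{3/2})$ probes, even for one seed, one deletion and an acyclic graph. More generally, we determine the probe complexity up to polylogarithmic factors whenever $|S|$ and $q_N+q_E/|S|$ are at most a small constant times $n$. For edge attacks it is $\tilde\Theta(n^{3/2}\sqrt{|S|})$ on acyclic graphs and $\tilde\Theta(\min\{n^{3/2}|S|,n^2\})$ on general graphs.

The lower bounds also apply to running time. The matching upper bounds count probes only, and are attained by a polynomial-time $(1-1/e-\varepsilon)$-approximation. Their proof uses a birthday bound for arbitrary Markov chains, with no mixing or reversibility assumption.

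## 1 Introduction

Influence maximization (IM) looks for a few nodes from which a cascade spreads widely [11]. Containing a rumor or an epidemic poses the opposite task: the seeds are known, and we remove part of the network to limit their reach. Sun, Rui and Chen [16] formalize this as adversarial attacks on influence maximization (AdvIM). Given a linear threshold (LT) network with $n$ nodes and a set $S$ of $s$ seeds, the goal is to delete at most $q_N$ non-seed nodes and $q_E$ edges so that the influence of $S$ drops as much as possible. Write $q=q_N+q_E$, and let $\mathrm{OPT}$ be the largest possible drop.

They obtain a $(1/2-\varepsilon)$-approximation by sampling reverse paths that reach $S$. For fixed $\varepsilon$, their naive sampler takes time $\tilde O(qn\cdot \mathrm{ERP}/\mathrm{OPT})$, where $\mathrm{ERP}$ is the expected cost of one reverse path. On a directed acyclic graph (DAG) with $q_N\ge1$ they obtain $\tilde O(qn)$, after one pass over all edges.

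For IM under the LT model, neither the factor $\mathrm{ERP}$ nor the pass is needed. If in-edges are sampled by binary search, the IMM algorithm [17] selects $q$ seeds after $\tilde O(qn)$ accesses to the graph, however dense it is. We show that AdvIM admits no such algorithm, and we determine how many accesses it needs.

| Attack | Probes on DAGs | Probes on general graphs |
|---|---|---|
| One seed, or nodes only | $\tilde\Theta(\min\{n^{3/2},\,n^2/q_N\})$ | $\tilde\Theta(\min\{n^{3/2},\,n^2/q_N\})$ |
| Edges only, $s$ seeds | $\tilde\Theta(n^{3/2}\sqrt s)$ | $\tilde\Theta(\min\{n^{3/2}s,\,n^2\})$ |

These bounds hold for every constant ratio in $(0,1-1/e)$. They assume that the edges leaving $S$ are given, and that $s$ and $q_N+q_E/s$ are at most a small constant times $n$.

*Our contributions* are:

- (a) unconditional lower bounds for all such seed counts and budgets, including mixed budgets (Theorem 1), with instances on which the naive sampler of [16] is optimal up to logarithmic factors (Corollary 1);
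- (b) an algorithm that matches these bounds in probes, up to polylogarithmic factors (Theorem 3);
- (c) the main tool for (b): an $n$-state Markov chain with transition probabilities at most $\delta$ repeats a state within $O(n\delta\log n+\sqrt{n\log n})$ expected steps (Theorem 2).

**Related Work.** Deletion problems under the LT model were also studied by Khalil et al. [10], Nguyen et al. [14] and Xie et al. [19]. These works give approximation algorithms, and the last two give NP-hardness results. Borgs et al. [2] prove an adjacency-list lower bound for IM under the independent cascade model. We know of no earlier probe lower bound for AdvIM that is superlinear in $n$.

The closest lower bounds are those for estimating PageRank [3, 18], which also hide important edges among many others. Walks there have constant expected length, and $O(n)$ probes suffice [18]. Our instances use long self-avoiding walks. Hiding bits by degree-preserving edge switches is a standard device; see [6].

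Our algorithm borrows two ideas. Reserving part of the budget for random nodes that stop reverse searches follows Zhang [20], who builds on [7]; see also Seddighin [15]. Crediting a walk with the known weight of its last step is in the spirit of bidirectional PageRank estimation [13].

The birthday bound of Kim et al. [9] depends on a mixing time. They also report a bound of Nazarov and Peres for reversible chains. Recent bounds [1, 5] concern non-backtracking walks on undirected graphs. The reverse walk of an LT network need not have any of this structure.

## 2 Model and Problem Definition

**Diffusion Model.** An LT network is a simple directed graph $G=(V,E,w)$ with nonnegative weights satisfying $\sum_u w(u,v)\le1$ for every $v$. In the live-edge form of the model [11], each node $v$ independently keeps at most one in-edge, choosing $(u,v)$ with probability $w(u,v)$. The active nodes are those reachable from $S$. Deletions leave all other weights unchanged.

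A *valid path* is a simple directed path with at least one edge that starts at a seed and contains no other seed. Its *weight* is the product of its edge weights. A non-seed node has at most one live valid path ending at it. Hence its activation probability $\mathrm{ap}(v)$ is the total weight of the valid paths ending at $v$. For the same reason, the influence reduction of a set $A$ of non-seed nodes and edges is

$$\rho_S(A)=\text{the total weight of the valid paths that contain an element of }A. \tag{1}$$

**Definition 1 (AdvIM [16]).** An attack set is *feasible* if it has at most $q_N$ non-seed nodes and at most $q_E$ edges. Let $\mathrm{OPT}$ be the maximum of $\rho_S$ over feasible sets. An *$\alpha$-approximation algorithm* returns a feasible $A$ that, on every input, satisfies $\rho_S(A)\ge\alpha\,\mathrm{OPT}$ with probability at least $2/3$.

**Access to the Graph.** Each node has an in-list and an out-list, sorted by node identifier.

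**Definition 2 (Probes).** The algorithm is given $V$, $S$, the budgets, and the weighted edges leaving $S$. A *probe* returns one of the following:

- the length of a list;
- the $i$-th edge of a list, its weight, and the total weight of the first $i$ edges;
- the weight of a specified pair of nodes.

A live in-edge can thus be sampled with $O(\log n)$ probes by binary search, as in [16]. A lower bound on probes is a lower bound on running time for this representation. In our upper bound, arithmetic on weights and drawing a uniform number take unit time.

Assume $s,q\ge1$, read $n/0$ as $\infty$, and define

$$b=q_N+\frac{q_E}{s},\qquad N=\frac{nq}{b},$$

$$\Lambda_{\rm gen}=\min\Big\{\sqrt n,\ \frac{n^2}{N},\ \frac n{q_N}\Big\},\qquad \Lambda_{\rm dag}=\min\Big\{\frac n{\sqrt N},\ \frac n{q_N}\Big\}.$$

Roughly, $b$ is the number of nodes that the budgets can disconnect from all seeds. We have $n\le N\le ns\le n^2$, and so $\Lambda_{\rm dag}\le\Lambda_{\rm gen}$. In the range stated above, we show that the probe complexity is $\tilde\Theta(N\Lambda_{\rm gen})$ on general graphs and $\tilde\Theta(N\Lambda_{\rm dag})$ on DAGs. The rows of the table are the cases $N=n$ and $N=ns$.

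## 3 Lower Bounds for AdvIM

The hard network has two parts. The first is always active but has little influence. The second has much influence but is not connected to the seeds. We connect them by switching a few random pairs of edges, and a good attack must find these switches.

### 3.1 Hard Instances

Fix $\alpha\in(0,1]$ and put $\eta=\alpha/200$. Assume $s\le n/2$ and $b\le\eta^2n/14$. Let $L$ be an integer with

$$1/\eta\le L\le\eta\Lambda_{\rm gen}/7.$$

This forces $n\ge49/\eta^4$. Set

$$h=2\lfloor n/12\rfloor,\qquad d=\lfloor\eta NL/n\rfloor,\qquad k=\max\{q_N,q_E\},\qquad U=kL/d.$$

Then $n/7\le h\le n/6$, $\ 1\le d<h$, and $d\ge\eta NL/(2n)$. Substituting, and using $q\le2k$, gives

$$\frac{q_NL}{h},\ \ \frac{qL}{hd},\ \ \frac{q_E}{sh},\ \ \frac{3L^2}{h}\ \le\ \eta, \qquad\qquad b,\ \ \frac qd\ \le\ 2\eta U. \tag{2}$$

**The base graph.** The graph $B$ has nodes $0,\dots,h-1$ and edges $u\to u+j\pmod h$ for $1\le j\le d$. Every edge has weight $\omega=(1-1/L)/d$. The walks starting at a given node, including the empty walk, have total weight at most $\sum_{\ell\ge0}(d\omega)^\ell=L$. The same holds for the walks ending there.

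Call an edge a *candidate* if its tail is less than $h/2$. The number of candidates is

$$T=hd/2\ \ge\ \eta NL/28.$$

If $L\le n/\sqrt N$, we omit all edges with $u+j\ge h$, which makes $B$ acyclic. In this case $Ld\le\eta n\le h/2$. So no walk that starts with a candidate and has at most $L$ edges is lost.

**The network.** For a set $Z$ of candidates, the network $G_Z$ has $s$ seeds and three consecutively numbered nodes $v^A,v^R,v^D$ for each base node $v$. We call them the active, relay and dead-end copies. Isolated nodes bring the total to $n$.

Every seed has an edge of weight $1/s$ to every $v^A$. Each base edge $uv$ gives two edges of weight $\omega$:

$$uv\notin Z:\quad u^A\to v^D,\ \ u^R\to v^R;\qquad\qquad uv\in Z:\quad u^A\to v^R,\ \ u^R\to v^D.$$

This is an LT network, and it is acyclic when $B$ is. The seed edges, list lengths and prefix sums do not depend on $Z$. For each probe, there is at most one base edge whose membership in $Z$ affects the answer.

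We draw $z_1,\dots,z_k$ independently and uniformly from the candidates, and let $Z=\{z_1,\dots,z_k\}$. Call a valid path *crossing* if it uses an edge $u^A\to v^R$.

**Lemma 1.** $\mathbb E[\mathrm{OPT}]\ge U/5$. If $k=1$, then $\mathrm{OPT}\ge U/5$ for every choice of $z_1$.

*Proof.* A feasible set can contain either all edges $u^A\to v^R$ or all their tails. So $\mathrm{OPT}$ is at least the total weight of the crossing paths.

Fix $i$, the edge $z_i$, and $1\le\ell\le L$. The base walks with $\ell$ edges that start with $z_i$ have total weight $(1-1/L)^\ell/d\ge1/(4d)$. Call such a walk *clean* if its nodes after the first are distinct and it contains no $z_j$ with $j\ne i$. A clean walk lifts to $s$ crossing paths, one per seed, whose weights sum to its own. Different pairs of an index $i$ and a clean walk give different paths.

Take one of these walks uniformly at random. It contains another $z_j$ with probability at most $kL/T\le2\eta$.

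To bound repetitions, let $u(y)$ be the probability that some partial sum of independent uniform steps from $\{1,\dots,d\}$ equals $y$. For $1\le y\le d$ we have $u(y)=(1+1/d)^{y-1}/d$. Every later value is the average of the preceding $d$ values. Hence $u(y)\le3/d$ for all $y\ge1$. From each of at most $L$ positions, at most $Ld/h$ positive multiples of $h$ are within reach. A repetition therefore has probability at most $3L^2/h\le\eta$.

Summing over $i$ and $\ell$ gives $\mathbb E[\mathrm{OPT}]\ge(1-3\eta)U/4\ge U/5$. For $k=1$, the argument uses no randomness in $Z$. ∎

**Lemma 2.** If an algorithm always makes at most $\eta T$ probes and returns a feasible set $A$, then $\mathbb E[\rho_S(A)]\le13\eta U$.

*Proof.* Fix the algorithm's random choices. A non-crossing valid path goes from a seed to some $u^A$, and possibly on to some $v^D$. Such paths have total weight at most $2$ through a non-seed node, $2/s$ through a seed edge, and $1/d$ through any other edge. By (2), they contribute at most $2b+q/d\le6\eta U$.

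A crossing path is determined by its seed $\sigma$ and its projection to $B$, which is a walk starting with some $z_i$. Give a pair of a seed and a base walk with $\ell$ edges the weight $\omega^\ell/s$. Say that the pair *touches* $A$ if either of the following holds:

- the walk contains the projection of a node or non-seed edge of $A$;
- the seed is $\sigma$, the walk starts at $u$, and $(\sigma,u^A)\in A$.

Let $f_z(A)$ be the total weight of the pairs that touch $A$ and whose walk starts with $z$. The function $f_z$ does not depend on $Z$ and is at most $L/d$. Crossing paths contribute at most $\sum_i f_{z_i}(A)$ to $\rho_S(A)$.

The pairs through a base node have total weight at most $L^2$. For a base edge the bound is $L^2/d$, and for a seed edge it is $L/s$. So for a fixed feasible $A'$ and a uniform candidate $z$,

$$\mathbb E_z[f_z(A')]\le\frac{2}{hd}\Big(q_NL^2+\frac{q_EL^2}{d}+\frac{q_EL}{s}\Big)\le6\eta\frac Ld. \tag{3}$$

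Now run the algorithm on the network defined by $\{z_j:j\ne i\}$, and call its output $A^{(i)}$. This run is independent of $z_i$, so it makes a probe concerning $z_i$ with probability at most $\eta$. If it makes none, the run on $G_Z$ is identical and $A=A^{(i)}$. By (3),

$$\mathbb E[f_{z_i}(A)]\le\eta\frac Ld+\mathbb E[f_{z_i}(A^{(i)})]\le7\eta\frac Ld.$$

Summing over $i$ adds at most $7\eta U$. ∎

### 3.2 The Lower Bound

**Theorem 1.** For every $\alpha\in(0,1]$ there is $c>0$ such that the following holds whenever $s\le cn$ and $b\le cn$. Every $\alpha$-approximation algorithm for AdvIM makes at least $cN\Lambda_{\rm gen}$ expected probes on some network. Every $\alpha$-approximation algorithm for DAGs makes at least $cN\Lambda_{\rm dag}$ expected probes on some DAG.

*Proof.* Take any $L$ allowed in Section 3.1, and suppose the algorithm makes at most $\eta T/6$ expected probes on every $G_Z$. Stop it and return $\emptyset$ if it tries to exceed $\eta T$ probes. By Markov's inequality, it still succeeds with probability at least $1/2$ on every $G_Z$. Lemma 1 then gives $\mathbb E[\rho_S(A)]\ge\alpha U/10=20\eta U$, contradicting Lemma 2. So on some $G_Z$ the expected number of probes exceeds

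$$\eta T/6\ \ge\ \eta^2NL/168. \tag{4}$$

Let $\Lambda$ be $\Lambda_{\rm gen}$ or $\Lambda_{\rm dag}$, and choose $L=\lfloor\eta\Lambda/7\rfloor$. We have $\Lambda\ge\min\{\sqrt{n/s},n/b\}\ge c^{-1/2}$, so all assumptions of Section 3.1 hold for small $c$. In the second case $L\le n/\sqrt N$, and the instances are acyclic. ∎

**Corollary 1.** Fix $\alpha$, let $s=q=1$, and let $L$ be an integer with $1/\eta\le L\le\eta\sqrt n/7$. There is a family of DAGs with $\Theta(nL)$ edges, $\mathrm{OPT}\ge1$ and $\mathrm{ERP}=O(L\log n)$ on which every $\alpha$-approximation algorithm needs $\Omega(nL)$ expected probes in the worst case.

*Proof.* Here $N=n$, $d=\Theta(L)$ and $U\ge1/\eta$. Apply Lemma 1 and (4). A reverse path at a relay or dead-end node stops with probability at least $1/L$. At an active node it reaches the seed in one step. Its expected length is therefore $O(L)$. ∎

## 4 A Matching Algorithm for AdvIM

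We now show that Theorem 1 cannot be improved by more than polylogarithmic factors. Section 4.1 solves AdvIM with $\tilde O(N)$ reverse walks. Section 4.2 bounds the number of distinct edges that these walks use. Throughout, $\varepsilon\in(0,1/10)$ is fixed, $b\le n$, and $J=\lceil\log_2(16n/\varepsilon)\rceil$.

### 4.1 Algorithm Framework

A *reverse walk* starts at a non-seed node $X_0=v$ and repeatedly follows a sampled live in-edge backwards. It stops if no edge is sampled, or if the sampled neighbor is a seed, deleted, or already visited.

At each node $X_t$ that it visits, and for each undeleted seed edge $(\sigma,X_t)$, the walk *records* the valid path $(\sigma,X_t,\dots,X_0)$ with *mass* $w(\sigma,X_t)$. The expected mass of a valid path ending at $v$ equals its weight. In particular, the total recorded mass $Y$ has mean $\mathrm{ap}(v)$.

**Lemma 3.** In any LT network:

- (a) For any node set $H$, the valid paths ending at $v$ that contain a non-seed node outside $H$ have total weight at most $\max_{u\notin H\cup S}\mathrm{ap}(u)$. An empty maximum is $0$.
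- (b) If $\mathrm{ap}(u)\le\theta$ for all non-seed $u$, then $\Pr[Y>3j\theta]\le2^{-j}$ for all integers $j\ge0$.

*Proof.* Given any history with $X_t=u$, the expected mass recorded from time $t$ on is at most $\mathrm{ap}(u)$, since earlier visits can only stop the walk sooner. Applying this at the first time outside $H$ gives (a).

For (b), the mass recorded at any single time is at most $\theta$. So when the running total first exceeds $3(j-1)\theta$, it does so by at most $\theta$. The remaining mass has conditional mean at most $\theta$, and it exceeds $2\theta$ with probability at most $1/2$. Induction on $j$ finishes the proof. ∎

The next lemma shows that large activation probabilities force a large optimum, even if only edges may be deleted.

**Lemma 4.** If $\nu\ge1$ non-seed nodes have activation probability at least $\theta$, then $\mathrm{OPT}\ge\min\{\nu,b/2\}\cdot\theta/(2J)$.

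*Proof.* For $0\le j\le J$, let $H_j=\{v\notin S:\mathrm{ap}(v)\ge\theta(1-j/J)\}$. Since $2^J>n$, some $j<J$ has $|H_{j+1}|\le2|H_j|$. Put $\nu'=|H_{j+1}|\ge\nu$.

By Lemma 3(a), each $v\in H_j$ receives weight at least $\theta/J$ from valid paths whose non-seed nodes all lie in $H_{j+1}$. These paths have total weight at least $\nu'\theta/(2J)$.

They fall into at most $\nu'$ classes by their first non-seed node, and into at most $s\nu'$ classes by their first edge. Deleting the best $q_N$ nodes or the best $q_E$ edges therefore removes weight at least $\min\{\nu',\max\{q_N,q_E/s\}\}\cdot\theta/(2J)$. Finally, $\max\{q_N,q_E/s\}\ge b/2$. ∎

To *isolate* a node means to delete it if $q_N\ge b/2$, and otherwise to delete its in-edges from $S$. Isolating at most $\varepsilon b/2$ nodes uses at most an $\varepsilon$ fraction of the corresponding budget. Let $\theta_0$ be the total weight of the edges from $S$ to $V\setminus S$. We assume $\theta_0>0$, since otherwise $\mathrm{OPT}=0$.

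**Algorithm 1.**

*Phase 1: make all activation probabilities small.*

1. Choose $\lfloor\varepsilon q_N\rfloor$ distinct nodes uniformly at random, and delete those that are not seeds. Set $H=\emptyset$ and $\theta=\theta_0$.
2. Repeat $3J$ times:
   - Estimate the current activation probability of each remaining non-seed node within $\theta/8$.
   - Let $H'$ be the set of nodes whose estimate exceeds $3\theta/8$.
   - If $|H\cup H'|>\varepsilon b/2$, go to step 3. Otherwise isolate $H'$, add it to $H$, and halve $\theta$.

*Phase 2: select the rest of the attack.*

3. Let $A_0$ be the set deleted so far. In $G\setminus A_0$, run $R=\lceil C(q/b)J^3/\varepsilon^3\rceil$ reverse walks from each non-seed node, where $C$ is a large constant. Discard the walks with $Y>12J\theta$.
4. Let $\hat\rho(A)$ be $1/R$ times the recorded mass of the paths that meet $A$. Find a $(1-1/e-\varepsilon)$-approximate maximizer $A$ of $\hat\rho$ under the remaining budgets. Return $A_0\cup A$.

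In step 4, $\hat\rho$ is a weighted coverage function and the budgets form a partition matroid. We use the following result of Buchbinder and Feldman [4]. For fixed $\varepsilon$, a nonnegative monotone submodular function can be maximized over a matroid within $1-1/e-\varepsilon$ in deterministic polynomial time. This step makes no probes.

**Lemma 5.** Algorithm 1 can be implemented with $\tilde O(N)$ reverse walks. With probability at least $1-1/n$, its output satisfies $\rho_S(A_0\cup A)\ge(1-1/e-7\varepsilon)\mathrm{OPT}$.

*Proof.* We claim that Phase 1 maintains two invariants. All non-seed nodes have current activation probability at most $\theta$, and all nodes of $H$ have activation probability at least $\theta/4$ in $G$. Both hold initially, because $Y\le\theta_0$.

Under the first invariant, Lemma 3(b) gives $\mathbb E[Y^2]=O(\theta^2)$. A median of means of $O(J)$ walks therefore gives each estimate with failure probability at most $2^{-4J}$. With probability at least $1-1/(2n)$ all estimates are accurate, and we assume so from now on.

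Nodes of $H'$ then have activation probability above $\theta/4$, and all other non-seed nodes have at most $\theta/2$. After $H'$ is isolated, the first non-seed node of every valid path lies outside $H'$. By Lemma 3(a), all non-seed activation probabilities are now at most $\theta/2$. This proves the claim.

At the end of Phase 1,

$$\theta\le\frac{16J\cdot\mathrm{OPT}}{\varepsilon b}. \tag{5}$$

If the loop ends early, this is Lemma 4 applied to $H\cup H'$ with threshold $\theta/4$. Otherwise $\theta\le\theta_0/n^3$. Deleting the heaviest edge from $S$ to $V\setminus S$, or its head, shows that $\mathrm{OPT}\ge\theta_0/n^2$. Then (5) follows from $b\le n$.

Let $\rho'(A)=\rho_S(A_0\cup A)-\rho_S(A_0)$ be the influence reduction in $G\setminus A_0$. It is at most $\mathrm{OPT}$ for feasible $A$, and without discarding it would equal $\mathbb E[\hat\rho(A)]$. A walk always has $Y\le n\theta$, and it is discarded with probability at most $2^{-4J}$. So the bias is at most $n^2\theta2^{-4J}\le\varepsilon\,\mathrm{OPT}$, by (5) and $b\ge1/n$.

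The estimate $\hat\rho(A)$ is a sum of independent terms in $[0,12J\theta/R]$, with mean at most $\mathrm{OPT}$. By the Chernoff bound and (5), it deviates from its mean by more than $\varepsilon\,\mathrm{OPT}$ with probability at most

$$2\exp\Big(-\frac{\varepsilon^2R\cdot\mathrm{OPT}}{36J\theta}\Big)\le2\exp\Big(-\frac{CqJ}{576}\Big).$$

There are at most $n^{3q}$ feasible sets. For large $C$, all of them satisfy $|\hat\rho-\rho'|\le2\varepsilon\,\mathrm{OPT}$ with probability at least $1-1/(2n)$.

At least a $1-2\varepsilon$ fraction of each budget remains after Phase 1. From an optimal attack, keep uniformly random sets of as many nodes and as many edges as still fit. Each element is kept with probability at least $1-2\varepsilon$. By (1), some outcome $A'$ has $\rho_S(A')\ge(1-2\varepsilon)\mathrm{OPT}$. Hence

$$\begin{aligned}\rho_S(A_0\cup A)&\ge\rho_S(A_0)+(1-1/e-\varepsilon)\rho'(A')-4\varepsilon\,\mathrm{OPT}\\&\ge(1-1/e-\varepsilon)\rho_S(A')-4\varepsilon\,\mathrm{OPT}\\&\ge(1-1/e-7\varepsilon)\mathrm{OPT}.\end{aligned}$$

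The number of walks is $O(nJ^2+nR)=\tilde O(N)$. ∎

### 4.2 The Cost of Reverse Walks

A reverse walk may have almost $n$ steps. We show that few of these steps can involve a wide choice of neighbors.

**Theorem 2.** Let $P$ be a substochastic matrix on $n\ge2$ states, with all entries at most $\delta\le1$. Run the chain from any state until it is killed or is about to revisit a state. The number $\tau$ of completed steps satisfies

$$\mathbb E[\tau]=O\big(n\delta\log n+\sqrt{n\log n}\big).$$

Both terms are needed, up to the logarithms. A layered DAG of width $1/\delta$ gives about $n\delta$ steps, and the complete graph gives $\Theta(\sqrt n)$.

*Proof.* Multiply $P$ by $1-1/(2n)$. The probability of following any given simple path drops by a factor of at most $2$, and so does $\mathbb E[\tau]$. We may therefore assume that the finite walks from the starting state have total weight at most $2n$.

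Write the stopped walk as $X_0,\dots,X_\tau$, and let $g(z)=\Pr[z\in\{X_1,\dots,X_\tau\}]$. All norms below are Euclidean. By Cauchy–Schwarz,

$$(\mathbb E[\tau])^2\le n\|g\|^2, \tag{6}$$

so our task is to bound $\|g\|^2$.

*Step 1: return probabilities along the walk have a small sum.* For a simple path $\pi=(x_0,\dots,x_t)$, let $r(\pi)$ be the probability that the unstopped chain from $x_t$ returns to $x_t$ without visiting $x_0,\dots,x_{t-1}$. Let $P(\pi)$ be the weight of $\pi$.

A walk whose loop erasure is $\pi$ decomposes uniquely into the edges of $\pi$ and, at each $x_i$, a closed walk avoiding $x_0,\dots,x_{i-1}$. This is the standard loop-erasure decomposition [12, Chapter 9]. The total weight of these walks is thus

$$P(\pi)\prod_{i=0}^t\frac1{1-r(x_0,\dots,x_i)}.$$

Summed over $\pi$, this is at most $2n$. The stopped walk equals $\pi$ with probability at most $P(\pi)$, and $e^r\le1/(1-r)$. Jensen's inequality now gives

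$$\mathbb E\sum_{t=0}^{\tau}r(X_0,\dots,X_t)\le\ln(2n). \tag{7}$$

*Step 2: a second-moment identity.* Suppose the history at time $t\le\tau$ is $\pi$. Define the following vectors, indexed by states.

- $p_t(y)=P(X_t,y)$ for $y\notin\pi$, and $p_t(y)=0$ otherwise.
- For $y\notin\pi$, $\varphi_y(z)$ is the probability that the stopped walk with history $\pi y$ visits $z$ strictly after $y$. This vector depends on $\pi$.
- $\beta_t=\sum_yp_t(y)\varphi_y$.

Set $p_t=\beta_t=0$ for $t>\tau$, and let $\Phi=\sum_tp_t$. Then $\mathbb E[\Phi]=g$.

The conditional expectation of $\sum_{i>t}p_i$ at time $t$ is $\beta_t$. One step later it is $\varphi_{X_{t+1}}$, or $0$ if the walk has stopped. Expanding the square gives

$$\mathbb E\|\Phi\|^2=\mathbb E\sum_{t\le\tau}\big(\|p_t\|^2+2\langle p_t,\beta_t\rangle\big).$$

The increments of the Doob martingale of $\Phi$ are orthogonal. Dropping those at which the walk stops gives

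$$\mathbb E\|\Phi\|^2\ge\|g\|^2+\mathbb E\sum_{t\le\tau}\sum_yp_t(y)\|\varphi_y-\beta_t\|^2.$$

Since $\|p_t\|^2\le\delta$, we obtain

$$\|g\|^2\le\mathbb E\sum_{t\le\tau}\Big[\delta+\sum_yp_t(y)\big(2\beta_t(y)-\|\varphi_y-\beta_t\|^2\big)\Big]. \tag{8}$$

*Step 3: similar futures force returns.* Fix a history $\pi$ and drop the index $t$. Call $y\notin\pi$ *typical* if $\|\varphi_y-\beta\|^2\le2\beta(y)$. Only typical states contribute positively to the inner sum of (8). Call a typical state *exceptional* if $r(\pi y)<\beta(y)/40$.

We claim that for each $\theta\in\{1,\frac12,\frac14,\dots\}$, fewer than $\mu=128/\theta$ exceptional states have $\beta(y)\in(\theta/2,\theta]$.

Suppose $F$ is a set of $\mu$ such states, and consider the matrix $(\varphi_y(z))_{y,z\in F}$. Call an entry *low* if it is below $\theta/4$. A low entry contributes at least $\theta^2/16$ to $\|\varphi_y-\beta\|^2\le2\theta$. So each row has at most $32/\theta=\mu/4$ low entries, and some column $y$ also has at most $\mu/4$. For this $y$, the set

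$$W=\{z\in F:\ \varphi_y(z)\ge\theta/4\ \text{ and }\ \varphi_z(y)\ge\theta/4\}$$

has at least $\mu/2$ elements. Also, by Cauchy–Schwarz, every row sum is at most $\mu\theta+\sqrt{2\mu\theta}=144$.

The stopped walk with history $\pi y$ makes at least $(\mu/2)(\theta/4)=16$ expected visits to $W$. Given that it first enters $W$ at $z$, it makes at most $1+144$ expected visits. This is because its history then contains all states of $\pi z$, and a larger visited set can only stop it sooner. So it reaches $W$ with probability at least $16/145>1/10$.

From any $z\in W$, the unstopped chain reaches $y$ while avoiding $\pi$ with probability at least $\varphi_z(y)\ge\theta/4$. By the strong Markov property, $r(\pi y)>\theta/40\ge\beta(y)/40$. This contradicts $y$ being exceptional and proves the claim.

*Step 4: summing up.* By the claim, the exceptional states at one scale $\theta$ contribute at most $\mu\cdot\delta\cdot2\theta=256\delta$ to the inner sum of (8). There are $O(\log n)$ scales above $1/n$, and states with $\beta(y)\le1/n$ contribute at most $2\delta$ in total.

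The remaining typical states contribute at most $80\sum_yp(y)r(\pi y)$. This is $80$ times the conditional expectation of the next term in (7). Therefore

$$\|g\|^2\le O(\delta\log n)\,(1+\mathbb E[\tau])+80\ln(2n).$$

Together with (6), this proves the theorem. ∎

**Lemma 6.** In any LT network, $M$ reverse walks from fixed starting nodes traverse $O(n^{3/2}+M\sqrt n\log n)$ distinct edges in expectation. In a DAG they traverse at most $2n\sqrt M$.

*Proof.* In a DAG, fix a topological order. At most $n\sqrt M$ edges join nodes at distance at most $\sqrt M$ in this order. Each walk uses at most $n/\sqrt M$ other edges.

In general, consider the unstopped reverse chain on the non-seed nodes, with $P(v,u)=w(u,v)$. Put $K=\lceil\sqrt n\rceil$. Let $\lambda_v$ be the $K$-th largest entry of row $v$, or $0$ if the row has fewer than $K$ positive entries. Independently *mark* a step from $v$ to $u$ with probability $\min\{1,\lambda_v/P(v,u)\}$. Apart from at most $K$ edges per node, every edge is marked whenever it is used.

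A marked step from $v$ goes to a given node with probability at most $\lambda_v$. The total probability of a marked step from $v$ is at least $K\lambda_v$. Hence the start and the positions after successive marked steps form a substochastic Markov chain with entries at most $1/K$.

These positions are distinct as long as the reverse walk has not stopped. By Theorem 2, a walk has $O(\sqrt n\log n)$ marked steps in expectation. Adding the at most $nK$ other edges proves the bound. ∎

**Theorem 3.** For every fixed $\varepsilon>0$, there is a randomized polynomial-time algorithm for AdvIM with the following guarantees whenever $b\le n$. With probability at least $1-1/n$, it returns a $(1-1/e-\varepsilon)$-approximation. It makes $\tilde O(N\Lambda_{\rm gen})$ expected probes on every network, and $\tilde O(N\Lambda_{\rm dag})$ on every DAG.

*Proof.* Run Algorithm 1 with $\varepsilon$ rescaled, and store every answer so that no probe is repeated. Lemma 5 gives the approximation ratio.

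A step uses $O(\log n)$ probes, and these are determined by the current node and the sampled outcome. So with at most $M=\tilde O(N)$ walks, the number of probes is $O((M+D)\log n)$, where $D$ is the number of distinct edges traversed.

For the analysis, draw all walks that the algorithm might request in advance, in the original graph and independently of step 1. The actual walks are prefixes of these. Lemma 6 and $N\ge n$ give $\mathbb E[D]=\tilde O(N\sqrt n)$ in general, and $D=\tilde O(n\sqrt N)$ on DAGs. Trivially $D\le n^2$.

If $q_N\ge1$, consider a fixed simple path. The expected number of its steps before it ends or meets a node chosen in step 1 is at most $(n+1)/(\lfloor\varepsilon q_N\rfloor+1)$. Hence $\mathbb E[D]=\tilde O(Nn/q_N)$.

Taking the smallest applicable bound, and noting that $\Lambda_{\rm dag}\ge1$, completes the proof. ∎

### 4.3 Discussion

**The samplers of [16].** On the instances of Corollary 1, the running-time bound for naive sampling is $O(nL\log^2n)$, while every algorithm needs $\Omega(nL)$. So its dependence on the cost of a reverse path cannot be removed, for path lengths up to order $\sqrt n$.

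The same instances are acyclic and force a constant fraction of the edges to be read. Thus the linear cost of the pass that precedes DAG sampling is unavoidable in the worst case, for every edge count from order $n$ to order $n^{3/2}$.

We do not compare with the forward-backward sampler of [16], because as stated it does not produce the required distribution. Take a path $\sigma\to u\to v$ with seed $\sigma$ and weights $1$ and $1/2$. A valid path drawn in proportion to its weight ends at $v$ with probability $1/3$. A uniform non-seed node of a forward cascade is $v$ with probability $1/4$.

**Cycles.** The gap between DAGs and general graphs is inherent in the problem. With $\sqrt n$ seeds, choosing one edge to delete takes $\tilde\Theta(n^{7/4})$ probes on DAGs and $\Omega(n^2)$ on general graphs.

**Seed edges.** Giving these for free only strengthens Theorem 1. Charging for them adds $O(ns)$ probes to Theorem 3, which is within its bounds when $s=1$ or $q_N=0$.

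## 5 Conclusion

Under the LT model, attacking a seed set requires polynomially more access to the network than choosing one, already for a budget of one. We determined the number of probes up to polylogarithmic factors, on DAGs and on general graphs, when the seed edges are given and $s,b\le cn$. Our algorithm saves probes by reusing stored edges, but it still spends time walking along them. Whether the same bounds can be achieved in running time remains open, as does removing the logarithms from Theorem 2.
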